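# Convex Losses for Learning Transformation Models: A Sharp Threshold in the List Length

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether a linear transformation model with unknown transformation, noise law and covariate law can be learned by minimizing a convex risk. We consider every finite, nonnegative loss that is convex in the weight vector $w\in\mathbb R^d$, $d\ge2$, and depends measurably on a list of $k$ observations. We study the ranking error obtained by minimizing its population risk. A loss is called stable if this error tends to zero with the fraction of noisy observations, uniformly over finitely supported models. The main result is that a stable loss exists if and only if $k\ge 2d$. The loss attaining the threshold is the Euclidean distance from $w$ to the feasible set of the noiseless MINLIP program on the list. Its guarantee needs no margin or conditioning assumption, but the exponent in the bound is very small. If $k<d$, every loss can be driven to chance level at an arbitrarily small noise rate. The same holds for every $k$ if the covariates enter only through their utilities. Finally, no loss of any length is consistent for all transformation models, although an excess error of $O(d^{5/2}k^{-1/2})$ is attainable.

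**Keywords:** transformation models, ranking, convex risk minimization, listwise losses, consistency

## 1. Introduction

Many methods for ranking, ordinal regression and survival analysis rest on the model $Y=h(w_0^TX+\varepsilon)$, with $h$ increasing and $\varepsilon$ independent of $X$. Van Belle et al. (2011) set out to learn the utility $w_0^TX$ by convex programming, without specifying $h$ or the noise law. They analyzed their method, MINLIP, for noiseless data. For noisy data they added slack variables and gave no guarantee. This leaves open whether any convex criterion can do the job.

Earlier guarantees relax one of the requirements. The maximum rank correlation estimator of Han (1987) allows an unknown noise law, but it is not convex and its exact computation uses integer programming (Shin and Todorov, 2021). The estimating equations of Cheng, Wei, and Ying (1995) use a known noise law. Li and Duan (1989) showed that convex criteria recover the direction of $w_0$ under a linearity condition on the covariates, which holds for elliptical laws.

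Negative results are known for convex functions of a single margin. Long and Servedio (2010) proved that random label noise can reduce such a classifier to chance level. Related results are due to Ben-David et al. (2012), Diakonikolas, Gouleakis, and Tzamos (2019) and, for pairwise ranking, Mao, Mohri, and Zhong (2023). A ranking loss has much more freedom. It may compare many observations at once, reweight them according to their covariates, or solve an optimization problem on each list.

This paper determines when that freedom helps. The deciding quantity is the list length $k$ relative to the dimension $d$. Table 1 summarizes the results.

| Finite nonnegative convex losses, $d\ge2$ | Worst-case behavior of the population minimizers | Result |
|---|---|---|
| $k<d$, or utility-based with any $k$; no auxiliary variables | chance level at arbitrarily small noise rates | Theorem 3 |
| $k<2d$ | error does not vanish with the noise rate | Theorem 1 |
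| $k\ge2d$ | error vanishes with the noise rate for an explicit loss | Theorem 2 |
| any $k$ | never exactly consistent | Theorem 4 |
| any $k\ge2$ | excess error $O(d^{5/2}k^{-1/2})$ for some loss | Theorem 5 |

Table 1: Overview of the results. The terms are defined in Section 2.

Section 2 gives the definitions and states the threshold. Section 3 shows how MINLIP fails under noise and constructs a stable loss. Section 4 proves the lower bounds for short lists. Section 5 treats consistency and compares the results with earlier work.

## 2. Transformation Models and Convex Losses

Throughout, $d\ge2$, norms are Euclidean, and $e_1,\dots,e_d$ is the standard basis. An observation is $Z=(X,Y)\in\mathbb R^d\times\mathbb R$, and a prime denotes an independent copy.

**Definition 1 (Model)** *A model is the law $P$ of $(X,Y)$ with $Y=h(w_0^TX+\varepsilon)$, where $h$ is strictly increasing and Lipschitz and $\varepsilon$ is independent of $X$. Its noise rate is $P(\varepsilon\ne0)$. It is finite if $X$ and $\varepsilon$ take finitely many values.*

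The ranking error counts discordant pairs, with half weight for tied utilities:
$$\operatorname{err}_P(w)=P\big(w^T(X-X')(Y-Y')<0\big)+\tfrac12P\big(w^TX=w^TX',\,Y\ne Y'\big).$$
Thus $\operatorname{err}_P(0)\le\frac12$ is the error of random guessing. A model with noise rate $\rho$ has $\operatorname{err}_P(w_0)\le2\rho$.

In a model, label a pair so that $\xi=X-X'$ satisfies $w_0^T\xi\ge0$. Let $Q_+$ and $Q_-$ be the probabilities of $Y>Y'$ and $Y<Y'$ given the covariates. Since $\varepsilon-\varepsilon'$ is symmetric, $Q_+-Q_-=P(-w_0^T\xi<\varepsilon-\varepsilon'\le w_0^T\xi\mid\xi)\ge 0$, and
$$\operatorname{err}_P(w)-\operatorname{err}_P(w_0)=E\Big[(Q_+-Q_-)\big(I[w^T\xi<0]+\tfrac12I[w^T\xi=0]\big)\Big].\tag{1}$$
In particular, $w_0$ is optimal.

**Definition 2 (Convex Loss)** *A convex loss of length $k$ is a Borel function $\ell(w,\nu;z_1,\dots,z_k)\in[0,\infty)$ that is convex in $(w,\nu)\in\mathbb R^d\times\mathbb R^q$, where $q\ge0$. Its risk and profile risk are*
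$$R_P(w,\nu)=E\,\ell(w,\nu;Z_1,\dots,Z_k),\qquad L_P(w)=\inf_\nu R_P(w,\nu),$$
*with the $Z_i$ drawn independently from $P$. The loss is utility-based if $q=0$ and*
$$\ell=\lambda(w^Tx_1,\dots,w^Tx_k;y_1,\dots,y_k)+\Omega(w)$$
*for finite convex functions $\lambda(\cdot\,;y)$ and $\Omega$.*

The auxiliary variables $\nu$ are shared by all lists. They may be thresholds or the coefficients of a transformation. The rankSVM loss (Herbrich, Graepel, and Obermayer, 2000) is utility-based. So are the MINLIP objective and the negative Cox log partial likelihood on batches of fixed size. Symmetrizing $\ell$ in the list does not change the risk, so the lower bounds assume that $\ell$ is symmetric.

Let $\operatorname{Err}(\ell,P)$ be the supremum of $\limsup_j\operatorname{err}_P(w_j)$ over all sequences with $L_P(w_j)\to\inf L_P$. This is defined for every finitely supported $P$. The two losses constructed below are Lipschitz, and for them we allow any $P$ by subtracting $\ell(0;Z_1,\dots,Z_k)$ inside the expectation. Then $\operatorname{Err}$ is defined whenever this risk is bounded below, in particular whenever it has a minimizer.

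**Definition 3 (Stability)** *A loss is stable if the supremum of $\operatorname{Err}(\ell,P)$ over finite models with noise rate at most $\rho$ tends to zero as $\rho\to0$.*

**Theorem 1 (Threshold)** *A stable convex loss of length $k$ exists if and only if $k\ge2d$. This holds whether or not auxiliary variables are allowed.*

We use the following facts. A function is called coercive if it tends to infinity with the norm of its argument.

**(F1)** If finite convex functions converge on a dense set to a finite convex function, they converge locally uniformly (Rockafellar, 1970, Theorem 10.8). Consequently, if the limit is coercive, they are eventually coercive and their minimizers eventually lie in any given neighborhood of its set of minimizers.

**(F2)** A finite convex function that is bounded above on a half-line is nonincreasing in that direction from every point. These recession directions form a closed cone, which is $\{0\}$ exactly when the function is coercive (Rockafellar, 1970, Section 8).

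**(F3)** Let $L$ be finite, convex and bounded below. Suppose that at each point outside a set $G$, some unit direction has derivative at most $-\kappa<0$. Then $\operatorname{dist}(w_j,G)\to0$ for every minimizing sequence. Indeed, a minimizer of $L+\frac\kappa2\|\cdot-w_j\|$ lies in $G$, within distance $2(L(w_j)-\inf L)/\kappa$ of $w_j$.

## 3. A Stable Convex Approach to Learning a Transformation Model

This section starts from the constraints of MINLIP, shows what goes wrong when they are relaxed by slack variables, and gives a different relaxation.

### 3.1 The Realizable Case

For a list $z=((x_i,y_i))_i$ of any length, put
$$K(z)=\{w:\ w^T(x_i-x_l)\ge y_i-y_l\ \text{ whenever } y_i>y_l\}.$$
This polyhedron is nonempty exactly when some $w$ is strictly concordant with all pairs of distinct outcomes. In the realizable case, MINLIP returns the point of $K(z)$ nearest to the origin.

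### 3.2 The Agnostic Case

For a noisy sample without ties, eliminating the slack variables from Equation (8) of Van Belle et al. (2011) gives the objective
$$\tfrac12\|w\|^2+\gamma_n\min_{\psi\text{ nondecreasing}}\ \sum_{i=1}^n|w^TX_i-Y_i-\psi(Y_i)|.\tag{2}$$
Its list is the whole sample, so we treat it separately. The example also shows the mechanism behind the later lower bounds.

**Proposition 1 (Failure of MINLIP)** *For every $\rho>0$ there is a model in $\mathbb R^2$ with noise rate at most $\rho$ and the following property. If $n\gamma_n\to\infty$, the minimizers of (2) satisfy $\liminf\operatorname{err}_P(\hat w_n)\ge1-\rho$ almost surely.*

**Proof** Fix a small $\alpha\in(0,\frac12)$ and take independent variables $G,S,\varepsilon$ as follows. The vector $G$ equals $0,e_1,e_2$ with probabilities $(1-\delta)(1-\alpha)$, $(1-\delta)\alpha$, $\delta$. The variable $S$ is uniform on $[0,1]$. The noise equals $-2$ with probability $\delta$ and $0$ otherwise. For $m\ge1$ and $0<\sigma<1/m$, set
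$$c=(-m,1)^T,\qquad X=G+\sigma Sc,\qquad w_0=(1/(2m),1)^T.$$
Then $w_0^TX+\varepsilon$ ranges over six disjoint intervals. Let $h$ be piecewise linear and map them affinely onto $[0,1],[2,3],\dots,[10,11]$. The law of $(G,S,Y)$ does not depend on $m$ or $\sigma$.

Put $F_\delta(w)=\inf_\psi E|w^TG-Y-\psi(Y)|$. If $\delta=0$ and $w_1\le1$, then $w^TG-Y$ is nonincreasing in $Y$, so the best $\psi$ is its median. This gives $F_0(w)=F_0(0)-\alpha w_1$ for such $w$. Also $F_\delta\ge(1-\delta)^2F_0$, and $F_\delta\to F_0$ pointwise. Hence, for small $\delta>0$, all minimizers of $F_\delta$ have $w_1>0$.

On the six intervals, $w^TG$ takes the values $0,w_1,w_2,0,w_1,w_2$. This sequence is nondecreasing only for $w=0$, so $F_\delta$ is coercive. Its minimizers form a compact set, and we choose $m$ so large that $w^Tc<0$ on this set.

By (F1), for small $\sigma$ the function $F(w)=\inf_\psi E|w^TX-Y-\psi(Y)|$ is coercive and its minimizers satisfy $w^Tc<0$. Uniformly bounded monotone functions form a Glivenko–Cantelli class, so (2) divided by $n\gamma_n$ converges to $F$ almost surely. Thus $\hat w_n^Tc<0$ eventually. Such a vector reverses almost every pair with $G=G'=0$ and $\varepsilon=\varepsilon'=0$. These pairs have probability $(1-\alpha)^2(1-\delta)^4$. ■

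### 3.3 A Modification to MINLIP

We now measure the violation of the constraints in the space of weights. For a list of $2d$ observations, define
$$\ell_{\rm dist}(w;z)=\begin{cases}\operatorname{dist}(w,K(z))&\text{if }K(z)\ne\emptyset,\\0&\text{otherwise.}\end{cases}$$
This loss is convex and 1-Lipschitz. It is evaluated by solving the realizable MINLIP program centered at $w$.

**Theorem 2 (Stability of the Distance Loss)** *Let $P$ be any distribution of $(X,Y)$ for which the risk of $\ell_{\rm dist}$ is bounded below, and let $\eta=\inf_w\operatorname{err}_P(w)$. Then*
$$\operatorname{Err}(\ell_{\rm dist},P)\le128\,d^2\,\eta^{1/(4d+1)^d}.$$

A model with noise rate $\rho$ has $\eta\le2\rho$, and a longer list can be truncated. This proves sufficiency in Theorem 1.

**Proof** Write $k=2d$. Let $0<t\le1/(128d^2)$, put $t_i=t^{(4d+1)^i}$, and assume $\eta\le t_d$. Let $\beta(w)=P(w\notin K(Z,Z'))$. We claim that if $\beta(w)\ge2dt$, then $L_P$ has derivative at most $-t_d$ at $w$ in some unit direction.

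Fix such a $w$. For a list of any length with $K\ne\emptyset$, let $\pi$ be the projection of $w$ on $K$. Put $g=(w-\pi)/\|w-\pi\|$, with $g=0$ if $w\in K$ or $K=\emptyset$. A vector with error $\eta'$ fails to be strictly concordant on a pair of distinct outcomes with probability at most $2\eta'$. A union bound therefore gives
$$P(K(Z_1,\dots,Z_N)=\emptyset)\le N^2\eta.\tag{3}$$

*Step 1: a spectral gap.* Let $\mathbf M=E[gg^T]$ for a random list of length $k$. By (3), $\operatorname{tr}\mathbf M\ge\beta(w)-k^2\eta\ge dt$, so the largest eigenvalue is at least $t_0$. The other $d-1$ eigenvalues miss one of the $d$ intervals $(t_{i+1},t_i)$, $0\le i<d$. Write this interval as $(\tau^{2k+1},\tau)$, and note that $\eta\le t_d\le\tau^9$. Let $\mathbf\Pi$ project on the eigenspaces with eigenvalues at most $\tau^{2k+1}$.

*Step 2: a direction from a longer list.* Draw $N=\lceil\tau^{-2}\rceil$ observations, and denote their polyhedron, projection and vector $g$ by $K_N,\pi_N,v$. Since $N+k\le2\tau^{-2}$, (3) shows that even $N+k$ observations are infeasible with probability at most $\tau^2$. Looking at disjoint pairs gives
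$$P(w\in K_N)\le(1-\beta(w))^{\lfloor N/2\rfloor}\le e^{-1/t}.$$

By the optimality conditions and Carathéodory's theorem for cones, a projection on a polyhedron is determined by at most $d$ constraints. These involve at most $2d=k$ observations. So, when $v\neq0$, it equals the vector $g$ of some sublist of length $k$. Hence
$$E\|\mathbf\Pi v\|^2\le\binom Nk\operatorname{tr}(\mathbf\Pi\mathbf M)\le\tau^{-2k}\cdot d\tau^{2k+1}=d\tau.$$

Let $V$ be the conditional probability that $\pi_N$ lies outside the polyhedron of $k$ fresh observations, with $V=0$ if $K_N=\emptyset$. When all $N+k$ observations are jointly feasible, choose uniformly a $k$-subset that determines their projection. By exchangeability, it contains a fresh observation with probability at most $k^2/N$. Otherwise the joint projection equals $\pi_N$, which then satisfies the fresh constraints. Thus $EV\le2k^2\tau^2$, and $P(V>\tau/8)\le64d^2\tau\le\frac12$.

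Since $\tau^2+e^{-1/t}+2d\tau+\frac12<1$, some realization of the $N$ observations satisfies
$$\|v\|=1,\qquad\|\mathbf\Pi v\|^2\le\tfrac12,\qquad V\le\tau/8.$$
Fix it. The spectral gap gives $v^T\mathbf Mv\ge\tau/2$.

*Step 3: descent.* Consider the derivative of the loss of a fresh list in direction $-v$, which points toward $\pi_N$. Suppose first that $\pi_N\in K$. If $w\in K$, the derivative is zero. If $w\notin K$, it equals $-g^Tv$, and $g^Tv\in[0,1]$ by convexity. In both cases it is at most $-(g^Tv)^2$. If $\pi_N\notin K$, it is at most $1\le2-(g^Tv)^2$. By dominated convergence, the derivative of $L_P$ is at most
$$-v^T\mathbf Mv+2V\le-\tau/4\le-t_d.$$
This proves the claim.

*Step 4: conclusion.* By (F3), for any minimizing sequence $w_j$ there are points $\bar w_j$ with $\beta(\bar w_j)<2dt$ and $\|w_j-\bar w_j\|\to0$. Moreover,
$$\operatorname{err}_P(w_j)\le\beta(\bar w_j)+P\big(0<|Y-Y'|\le\|w_j-\bar w_j\|\,\|X-X'\|\big),$$
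and the last term tends to zero. So $\operatorname{Err}\le2dt$. Take $t=\eta^{1/(4d+1)^d}$, or let $t\to0$ if $\eta=0$. If this $t$ exceeds $1/(128d^2)$, the stated bound is trivial. ■

## 4. Learning from Short Lists

The lower bounds combine two effects. A few noisy observations confine the minimizer to a compact set. On that set, a short list cannot detect the small perturbation of the covariates that decides the correct ranking.

### 4.1 Anchors and Perturbations

**Lemma 1 (Anchors)** *Suppose that $\operatorname{Err}(\ell,P)\le\frac12$ for all noiseless finite models. Then $\ell$ can be replaced by a convex loss with the same profile risks on finitely supported distributions, such that the losses of finitely many lists have a coercive sum. No replacement is needed if $q=0$.*

**Proof** Suppose that a nonzero $(v,\mu)$ is a recession direction for every list. If $v\ne0$, take the noiseless model with $w_0=-v$ and $X$ uniform on $\{0,v,2v\}$. Adding large multiples of $v$ to a minimizing sequence keeps it minimizing and gives error $\frac23$, a contradiction.

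So $v=0$. Replace $\ell$ by $\lim_{s\to\infty}\ell(w,\nu+s\mu;z)$. This is a convex loss with the same profile risks. It is constant along $\mu$, so one auxiliary variable can be removed. After at most $q$ steps, no common nonzero recession direction remains.

By (F2) and compactness of the sphere, finitely many lists already have no common nonzero recession direction. Their losses are nonnegative, so their sum is coercive. ■

We call the observations $(x_a^*,y_a^*)$ in these lists *anchors*. Let $\mathcal Y$ be the countable set of all rationals and anchor outcomes. Write $s(\cdot\,;z)$ for the directional derivative of $\ell(\cdot\,;z)$ at the origin. It is a finite, positively homogeneous convex function.

A *configuration* is a tuple $\mathbf x=(x_1,\dots,x_n)$ of covariates. A *pattern* specifies a list by giving, for each of its $k$ entries, an outcome in $\mathcal Y$ and either an index $i\le n$ or an anchor covariate. A sequence $\mathbf x^j\to\mathbf x$ is *tame* if, for every pattern, the functions $\ell$ and $s$ of the resulting lists converge pointwise to those of the limiting list.

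**Lemma 2 (Tame Sequences)** *Let $\mathbf X^j$ and $\mathbf X$ be Gaussian random configurations with $\mathbf X^j\to\mathbf X$ almost surely. Assume that any $k$ or fewer points of $\mathbf X$ have a nondegenerate joint law. Then some deterministic subsequence is almost surely tame.*

**Proof** Let $\Psi$ be a real Borel function of at most $k$ of the points. Their joint laws converge in total variation, being Gaussian with a nondegenerate limit. By Lusin's theorem, $\Psi$ agrees with a continuous function outside a set of arbitrarily small limiting probability. Hence $\Psi(\mathbf X^j)\to\Psi(\mathbf X)$ in probability.

Apply this to $\ell$ and $s$ for all patterns and all rational $(w,\nu)$. A diagonal subsequence converges almost surely for these countably many functions, and (F1) completes the proof. ■

We say that a finitely supported $P$ *excludes* a set $B\subset\mathbb R^d$ if $\inf_BL_P>\inf L_P$. Since $\operatorname{err}_P$ takes finitely many values, $P$ excludes every set on which $\operatorname{err}_P>\operatorname{Err}(\ell,P)$.

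Exclusion persists when $P$ is mixed, with a sufficiently small weight $\delta$, with a distribution on a fixed finite set. Indeed, the new risk is at least $(1-\delta)^kR_P$ and tends to $R_P$ pointwise.

**Lemma 3 (Confinement)** *Assume that $\ell$ has anchors. Let $\mathbf x^j\to\mathbf x$ be tame, and let vectors $r_j$ satisfy $r_j^Tx_1^j<\dots<r_j^Tx_n^j$. Fix rationals $y_1<\dots<y_n$ and a probability vector $p$. Let $P_j$ and $P$ put mass $p_i$ on $(x_i^j,y_i)$ and $(x_i,y_i)$, respectively. Suppose that $P$ excludes a closed set $B$, and let $\rho\in(0,1)$.*

*Then there are a compact set $A$ disjoint from $B$ and, along a subsequence, finite models $\tilde P_j$ such that:*

1. *$\tilde P_j$ has true weight vector $r_j$ and noise rate at most $\rho$;*
2. *$\operatorname{err}_{\tilde P_j}\ge(1-\rho)\operatorname{err}_{P_j}$;*
3. *$R_{\tilde P_j}$ is coercive, and all its minimizers have $w\in A$.*

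**Proof** Choose an increasing bijection $f_j$ of $\mathbb R$ with $f_j(r_j^Tx_i^j)=y_i$. Define noise values $\varepsilon_0^j=0$ and $\varepsilon_a^j=f_j^{-1}(y_a^*)-r_j^Tx_a^*$. Consider the finite array of numbers $r_j^Tx+\varepsilon_a^j$, where $x$ runs over the configuration and the anchor covariates. Pass to a subsequence along which the order of this array, including ties, is constant.

For one $j$ in the subsequence, apply $f_j$ to the array. Move the values outside $\mathcal Y$ to nearby rationals, preserving order and ties. For every $j$ in the subsequence, linear interpolation gives a strictly increasing Lipschitz $h_j$ that produces these same outcomes.

Define $\tilde P_j$ using $r_j$ and $h_j$. With probability $1-\delta$ the covariate is drawn as under $P_j$, and otherwise uniformly from the anchors. Independently, the noise is zero with probability $1-\delta$, and otherwise uniform on the anchor values $\varepsilon_a^j$. Then $\tilde P_j\ge(1-\delta)^2P_j$. Items 1 and 2 follow for $\delta\le\rho/4$.

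By tameness, $R_{\tilde P_j}$ converges to the risk of the corresponding distribution $\tilde P$ built on $\mathbf x$. This risk is coercive, because every anchor has positive mass. For small $\delta$, the distribution $\tilde P$ still excludes $B$. Its minimizers therefore form a compact set disjoint from $B\times\mathbb R^q$. Item 3 follows from (F1). ■

### 4.2 Lists Shorter than $2d$

**Proof of necessity in Theorem 1** Suppose that $\ell$ is stable and $k<2d$. Then $\operatorname{Err}=0$ on noiseless finite models, so Lemma 1 applies.

For a configuration of $2d$ points, put $a_i=x_{2i}-x_{2i-1}$. Let $\mathbf X$ be standard Gaussian on the linear space of configurations satisfying
$$a_1+\dots+a_d=0.\tag{4}$$
Any $2d-1$ of the points can be chosen freely in this space, so their joint law is nondegenerate. Obtain $\mathbf X^j$ by adding $e_d/j$ to each point with an even index.

With positive probability, $\mathbf X$ is close to the configuration given by $x_{2i-1}=ie_d$ for $i\le d$ and $a_i=e_i$ for $i<d$. Then $a_1,\dots,a_{d-1}$ are linearly independent, and they have a normal vector $r$ with
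$$r^Te_d>0,\qquad r^Tx_1<r^Tx_3<\dots<r^Tx_{2d-1}.$$
By Lemma 2, we can fix such a realization for which a subsequence $\mathbf x^j\to\mathbf x$ is tame. For large $j$, the utilities $r^Tx_i^j$ are strictly increasing in $i$. Put $y_i=i$.

Let $P^0$ be uniform on the first $2d-2$ observations $(x_i,y_i)$. A small perturbation of $r$ orders them strictly, so $P^0$ is a noiseless model. It therefore excludes
$$B=\{w:\ w^Ta_i\le0\text{ for some }i<d\}.$$
Fix $\alpha>0$ so small that $B$ is still excluded by the mixture $P$ that gives weight $1-\alpha$ to $P^0$ and mass $\alpha/2$ to each of the last two observations.

Apply Lemma 3 with any $\rho\in(0,1)$. By (4), $w^Ta_d<0$ on the compact set $A$. For large $j$, every minimizer under $\tilde P_j$ therefore reverses the last pair of $\mathbf x^j$. Thus
$$\operatorname{Err}(\ell,\tilde P_j)\ge(1-\rho)\alpha^2/2.$$
Since $\alpha$ does not depend on $\rho$, this contradicts stability. ■

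### 4.3 Failure at Chance Level

The error found above is positive but may be small. For shorter lists, and for all utility-based losses, the failure is complete.

**Theorem 3 (Chance Level)** *Let $\ell$ be a convex loss without auxiliary variables. Assume that (a) $k<d$, or (b) $\ell$ is utility-based. Then for every $\alpha\in(0,\frac12)$ there is a finite model $P$ with noise rate at most $\alpha$ and $\operatorname{Err}(\ell,P)>\frac12-\alpha$.*

**Proof** Suppose instead that
$$\operatorname{Err}(\ell,P)\le\tfrac12-\alpha\quad\text{for all finite models with noise rate at most }\alpha.\tag{5}$$
Lemma 1 provides anchors. We will show that the origin minimizes the risk of a noiseless model with many distinct outcomes.

*Step 1: a configuration.* There are $m\ge2/\alpha$ points $(\omega_i,\zeta_i)\in\mathbb R^{d-2}\times\mathbb R$ such that every nonzero linear functional $\phi$ satisfies
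$$\#\{i<l:\ \phi(\omega_i,\zeta_i)>\phi(\omega_l,\zeta_l)\}\ge(1-\alpha/2)m^2/4.\tag{6}$$
Independent standard Gaussian points have this property with probability tending to one. To see this, split the indices into a fixed large number of consecutive blocks of equal size. The empirical measure of each block converges uniformly over halfspaces. Hence the proportion of reversed pairs between any two blocks tends to $\frac12$, uniformly in $\phi\ne0$.

Next choose *test points* $x_{m+1},\dots,x_{m+n}$. In case (a), take $n=k$ and the points $0,e_1,\dots,e_{k-1}$. In case (b), take $n>1/\alpha$ and the points $0,e_1,2e_1,\dots,(n-1)e_1$. Let $v$ be any rational vector, not a multiple of $e_d$, whose utilities on the test points are strictly increasing.

Identify $\mathbb R^{d-2}$ affinely with
$$H=\{x:\ e_d^Tx=0,\ v^Tx=-1\},$$
and let $x_i\in H$ correspond to $\omega_i$ for $i\le m$. In case (a), we may assume that any $k$ of the $m+n$ points are affinely independent. This holds almost surely, because the affine hull of at most $k-1\le d-2$ points cannot contain $H$.

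Give the points any increasing rational outcomes. Give them any positive probability weights with $p_i>(1-\alpha/4)/m$ for $i\le m$. Call the resulting distribution $P$.

*Step 2: three perturbations.* Let $r$ be one of $v,e_d,-e_d$. Choose $c$ with $r^Tc=1$, and choose $c'\in r^\perp$ outside the direction space of $H$. With $\zeta_i=0$ for the test points, put
$$x_i^j=x_i+\zeta_ic'/j+ic/j^2.$$
The utilities $r^Tx_i^j$ are strictly increasing, so the corresponding distribution $P_j$ is a noiseless model. We claim that
$$w_j\to w\notin\{tr:t\ge0\}\quad\Longrightarrow\quad\operatorname{err}_{P_j}(w_j)\ge(1-\alpha)/2\ \text{ for large }j.\tag{7}$$

Up to a constant, the utility of the point $i\le m$ under $w_j$ is $\phi_j(\omega_i,\zeta_i)+iw_j^Tc/j^2$ for a linear functional $\phi_j$. If $w$ is not a multiple of $r$, then $\liminf j\|\phi_j\|>0$, since $c'$ and the directions of $H$ span $r^\perp$. The last term is then negligible, and (6) applies to each subsequential limit of $\phi_j/\|\phi_j\|$.

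If $w$ is a negative multiple of $r$, the last term eventually decreases in $i$. It preserves all reversals of $\phi_j$, and it reverses every pair if $\phi_j=0$. In both cases the error is eventually at least $(1-\alpha/4)^2(1-\alpha/2)/2\ge(1-\alpha)/2$, which proves (7). Also $\operatorname{err}_{P_j}(0)\ge(1-\alpha)/2$, because $m\ge2/\alpha$.

In case (b), all these sequences are tame, since $\ell$ and $s$ are continuous in the covariates. In case (a), apply an affine map $T$ with independent standard Gaussian coefficients to the configurations. Transform weight vectors by the inverse transpose of its linear part, so that (7) is preserved. The images of affinely independent points have a nondegenerate Gaussian law. By Lemma 2, for almost every $T$, each of the countably many sequences indexed by $(v,r)$ has a tame subsequence. Fix such a $T$, pass to these subsequences, and omit $T$ from the notation.

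*Step 3: the origin minimizes $L_P$.* Take $r=\pm e_d$, and suppose that $P$ excludes the ray $\{tr:t\ge0\}$. Lemma 3 with $\rho=\alpha$, together with (7), gives a model whose minimizer has error at least $(1-\alpha)^2/2>\frac12-\alpha$. This contradicts (5).

Hence $L_P$ approaches its infimum on each of two opposite rays. By convexity, the origin is a minimizer. Writing $S_P$ for the directional derivative of $L_P$ at the origin, we obtain $S_P(v)\ge0$.

*Step 4: the derivative vanishes.* Now take $r=v$. By (5), the origin does not minimize $L_{P_j}$. A minimizing sequence then supplies a vector with smaller risk than the origin and error at most $\frac12-\alpha$. Normalize it to a unit vector $w_j$. Convexity gives $S_{P_j}(w_j)<0$, and (7) forces $w_j\to v/\|v\|$. Tameness and (F1) give $S_P(v)\le0$. Therefore
$$0=S_P(v)=\sum_{i_1,\dots,i_k}p_{i_1}\cdots p_{i_k}\,s(v;z_{i_1},\dots,z_{i_k}).$$

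This homogeneous polynomial in $p$ vanishes on an open subset of the simplex, so all its coefficients vanish. By symmetry of the loss, $s(v;z)=0$ for every list $z$ drawn from the test observations. The admissible vectors $v$ are dense in an open cone. A convex function that vanishes on an open set is nonnegative everywhere. Thus the origin minimizes $\ell(\cdot\,;z)$ for every such list, whichever increasing rational outcomes are assigned to the test points.

*Step 5: contradiction.* In case (b), the uniform distribution on the test observations is a noiseless model. The origin minimizes its risk and has error $(1-1/n)/2>\frac12-\alpha$, contrary to (5).

In case (a), the transformed test points have a positive density. So the conclusion of Step 4 holds for Lebesgue-almost every $k$-tuple of covariates. Draw $N>\max(k,1/\alpha)$ independent standard Gaussian covariates, and take as outcomes the ranks of their first coordinates. Almost surely, the origin minimizes the loss of every list from this sample. The uniform distribution on the sample is a noiseless model and again contradicts (5). ■

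## 5. Learning from Long Lists

### 5.1 Exact Consistency

Stability concerns vanishing noise. At a positive noise rate, no list length removes the bias on all models.

**Theorem 4 (No Consistent Convex Loss)** *For every convex loss, of any length and with any finite number of auxiliary variables, and every $\rho\in(0,1)$, there is a finite model with noise rate at most $\rho$ and $\operatorname{Err}(\ell,P)>\operatorname{err}_P(w_0)$.*

**Proof** We may assume that $\operatorname{Err}=0$ on all noiseless finite models, since otherwise we are done. Lemma 1 then applies, and the uniform distribution on $(0,0)$ and $(e_1,1)$ excludes $B=\{w:w^Te_1\le0\}$.

Apply Lemma 3 to the constant configuration $(0,e_1)$ with $r_j=e_1/j+e_2$. For large $j$ in the resulting subsequence, the point $x=-e_1+2e_2/j$ satisfies $w^Tx<0$ for all $w\in A$, whereas $r_j^Tx=1/j>0$.

Add $x$ to the covariate law of $\tilde P_j$ with a small mass, keeping the transformation and noise law. By (F1), the minimizers still satisfy $w^Tx<0$, so they reverse the covariates $x$ and $0$. For this pair, $Q_+-Q_-\ge P(\varepsilon=\varepsilon')>0$. The excess error (1) is therefore positive. ■

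### 5.2 Approximate Consistency

The bias can nevertheless be made uniformly small.

**Theorem 5 (Approximate Consistency)** *For every $k\ge2$ there is a convex Lipschitz loss of length $k$, without auxiliary variables, such that*
$$\operatorname{Err}(\ell,P)\le\operatorname{err}_P(w_0)+Cd^{5/2}k^{-1/2}$$
*for every model $P$ whose risk is bounded below. Here $C$ is an absolute constant.*

The proof is in Appendix A. No efficient way of evaluating this loss is claimed.

### 5.3 Comparison with Other Results

For pairwise margin losses, Theorem 3(b) is a ranking counterpart of the theorem of Long and Servedio (2010). The idea of letting a few noisy points overwhelm points with small margins comes from that work and from Ben-David et al. (2012). The lower bounds here extend to arbitrary convex listwise losses, and Theorem 2 shows where the obstruction ends.

Duchi, Mackey, and Jordan (2013) and Calauzènes, Usunier, and Gallinari (2012) prove inconsistency of convex ranking surrogates under general preference distributions. The former also restore consistency by aggregating observations in U-statistics of growing order. Our counterexamples lie inside a correctly specified linear transformation model.

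Losses of several observations were studied by Casalaina-Martin et al. (2017). Expected squared distances to random constraint sets appear in convex feasibility (Necoara, Richtárik, and Patrascu, 2019). The robustness of unsquared distances is familiar from the geometric median (Minsker, 2015). The exchangeability step in Theorem 2 is the sampling argument of Clarkson (1995) and Calafiore and Campi (2005).

## 6. Conclusions

This paper determined the list length at which convex risk minimization becomes stable for linear transformation models. The threshold $2d$ has a geometric meaning. A projection on the ranking constraints is determined by at most $d$ pairs, and a shorter list can miss a linear dependence among $d$ pairs. Length alone is not enough: without auxiliary variables, the loss must also use the covariates beyond their utilities.

The general lower bounds concern a single population risk with a fixed list length. They use ill-conditioned designs chosen for the given loss, and they do not restrict iterative methods that change their objective. It remains open whether the exponent in Theorem 2 can be made polynomial in $1/d$ by another loss of length $2d$, and what the optimal rate in Theorem 5 is.

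## Appendix A. Proof of Theorem 5

Split the list into $\lfloor k/2\rfloor$ disjoint pairs. For each pair, form $a=\operatorname{sign}(Y-Y')(X-X')$. Let $M(w)=P(w^Ta\ge1)$, and let $\hat M$ be its empirical version. Halfspaces have VC dimension $d+1$. The Vapnik–Chervonenkis uniform deviation bound therefore gives an absolute constant $C_0$ such that
$$\sup_w|\hat M(w)-M(w)|\le\Delta:=C_0\sqrt{d/k}$$
with probability at least $1-1/(10d)$. Call such a list good. Define
$$K_l=\overline{\operatorname{conv}}\{w:\hat M(w)\ge\max\hat M-4l\Delta\},\qquad\ell(w)=\sum_{l=1}^{2d}\operatorname{dist}(w,K_l).$$
This loss is convex and $2d$-Lipschitz. It is semialgebraic, and hence Borel.

For any two good lists, $K_l\subset K'_{l'}$ whenever $l<l'$. All these sets lie in
$$G=\overline{\operatorname{conv}}\{w:M(w)\ge\sup M-(8d+2)\Delta\}.$$
Fix $w\notin G$, and let $g_l$ be the unit gradient of $\operatorname{dist}(\cdot,K_l)$ at $w$. For nested closed convex sets not containing $w$, these gradients have nonnegative inner product. Taking expectations over two independent lists conditioned to be good, we obtain
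$$\Big\|\sum_lEg_l\Big\|^2\ge\sum_{l\ne l'}E\big[g_l^Tg'_{l'}\big]\ge\sum_{l\ne l'}E\big[(g_l^Tg'_{l'})^2\big]\ge\Big\|\sum_lE[g_lg_l^T]\Big\|_F^2-2d\ge2d.$$
The last step uses that a $d\times d$ matrix with trace $2d$ has squared Frobenius norm at least $4d$.

In the unit direction opposite to $\sum_lEg_l$, the full risk thus has derivative at most
$$-\Big(1-\frac1{10d}\Big)\sqrt{2d}+\frac{2d}{10d}\le-1.$$
By (F3), every minimizing sequence approaches $G$.

It remains to bound the error near $G$. In the notation of (1),
$$M(w)=E\big[Q_+I[w^T\xi\ge1]+Q_-I[w^T\xi\le-1]\big].$$
We have $\sup M=E[Q_+I[\xi\ne0]]$. This value is an upper bound, and it is approached by large multiples of small generic perturbations of $w_0$, since $Q_+=Q_-$ when $w_0^T\xi=0$. Consequently
$$D(w):=E\big[(Q_+-Q_-)I[w^T\xi<1]\big]\le\sup M-M(w).$$

At a convex combination of points, $D$ is at most the sum of its values at those points. It is also lower semicontinuous, by Fatou's lemma. Carathéodory's theorem gives $D\le(d+1)(8d+2)\Delta$ on $G$.

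Finally, if $\bar w_j\in G$ and $\|w_j-\bar w_j\|\to0$, then (1) yields
$$\operatorname{err}_P(w_j)-\operatorname{err}_P(w_0)\le D(\bar w_j)+P\big(\|w_j-\bar w_j\|\,\|\xi\|\ge1\big).$$
The last term tends to zero, which proves the theorem. ■

## References

S. Ben-David, D. Loker, N. Srebro, and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. In *ICML*, 2012.

G. Calafiore and M.C. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming*, 102:25–46, 2005.

C. Calauzènes, N. Usunier, and P. Gallinari. On the (non-)existence of convex, calibrated surrogate losses for ranking. In *NIPS*, 2012.

S. Casalaina-Martin, R. Frongillo, T. Morgan, and B. Waggoner. Multi-observation elicitation. In *COLT*, 2017.

S.C. Cheng, L.J. Wei, and Z. Ying. Analysis of transformation models with censored data. *Biometrika*, 82:835–845, 1995.

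K.L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42:488–499, 1995.

I. Diakonikolas, T. Gouleakis, and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. In *NeurIPS*, 2019.

J.C. Duchi, L. Mackey, and M.I. Jordan. The asymptotics of ranking algorithms. *Annals of Statistics*, 41:2292–2323, 2013.

A.K. Han. Non-parametric analysis of a generalized regression model: the maximum rank correlation estimator. *Journal of Econometrics*, 35:303–316, 1987.

R. Herbrich, T. Graepel, and K. Obermayer. Large margin rank boundaries for ordinal regression. In *Advances in Large Margin Classifiers*. MIT Press, 2000.

K.-C. Li and N. Duan. Regression analysis under link violation. *Annals of Statistics*, 17:1009–1052, 1989.

P.M. Long and R.A. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78:287–304, 2010.

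A. Mao, M. Mohri, and Y. Zhong. H-consistency bounds for pairwise misranking loss surrogates. In *ICML*, 2023.

S. Minsker. Geometric median and robust estimation in Banach spaces. *Bernoulli*, 21:2308–2335, 2015.

I. Necoara, P. Richtárik, and A. Patrascu. Randomized projection methods for convex feasibility: conditioning and convergence rates. *SIAM Journal on Optimization*, 29:2814–2852, 2019.

R.T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

Y. Shin and Z. Todorov. Exact computation of maximum rank correlation estimator. *The Econometrics Journal*, 24, 2021.

V. Van Belle, K. Pelckmans, J.A.K. Suykens, and S. Van Huffel. Learning transformation models for ranking and survival analysis. *Journal of Machine Learning Research*, 12:819–862, 2011.
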